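# A Short Proof of Convergence for Discretized Linear-Quadratic Control Problems with Mixed Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Han, Camlibel, Pang and Heemels proved that a relaxed time discretization of the linear-quadratic (LQ) control problem with mixed polyhedral constraints converges. They assume a convex cost with positive definite control weight, a feasible trajectory with continuous control, and a dual condition on the constraint matrices. We give a short, self-contained proof under the same assumptions. States and controls converge uniformly to the unique optimal pair, whose control is Lipschitz. Along subsequences, suitably chosen discrete multipliers converge to a solution of the Pontryagin system with Lipschitz costate. The proof rests on one elementary lemma about sign patterns and on an a priori estimate that needs no feasible comparison trajectory.**

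## I. INTRODUCTION

A constrained LQ problem in continuous time is usually solved by holding the control constant on short intervals and solving the resulting quadratic program (QP). One then wants to know whether the computed trajectories approach the true optimum as the intervals shrink. The question is delicate when the constraints couple state and control and no constraint qualification is assumed, because the discrete multipliers need not be unique or bounded.

Under independence conditions on the active constraints, Lipschitz regularity and discretization errors are studied in [3], [4], [7]. Sampled-data LQ problems without constraints are treated in [1], and time-stepping for differential variational inequalities in [12]. The closest work is that of Han, Camlibel, Pang and Heemels [8], whose Theorems 6.1 and 6.2 establish convergence with no independence or interiority assumption. The scheme, the assumptions and the three theorems below are theirs. The proof in [8] takes the uniform bounds, the consistency of the relaxation and the optimality theory from a companion manuscript (see [9]), and it refers to [12] for the passage to the limit. The present paper proves all of these parts, using only textbook facts. The text of [9] was not available to us, so our comparisons are with [8].

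## II. THE CONSTRAINED LQ PROBLEM

*Problem 2.1:* Over absolutely continuous $x:[0,T]\to\mathbb R^n$ and integrable $u:[0,T]\to\mathbb R^m$,

$$
\begin{aligned}
&\text{minimize}\quad V(x,u)\triangleq\tfrac12x(T)^\top Sx(T)+\tfrac12\int_0^T\begin{pmatrix}x\\u\end{pmatrix}^{\!\top}\Xi\begin{pmatrix}x\\u\end{pmatrix}dt,\qquad \Xi\triangleq\begin{bmatrix}P&Q\\Q^\top&R\end{bmatrix},\\
&\text{subject to}\quad x(0)=\xi,\quad \dot x=Ax+Bu\ \text{ and }\ Cx+Du+f\ge0\ \text{ a.e.}
\end{aligned}\tag{1}
$$

All data are constant, and $f\in\mathbb R^\ell$. We put $U(x)\triangleq\{u\mid Cx+Du+f\ge0\}$. Norms are Euclidean, and $\mathbf 1$ is the vector of ones.

### A. Standing assumptions

The following conditions from [8] are in force throughout.

**(A)** $S$ and $\Xi$ are symmetric positive semidefinite, and $R$ is positive definite.

**(B)** Some pair $(\bar x,\bar u)$, with $\bar x$ continuously differentiable and $\bar u$ continuous, satisfies the constraints of (1) at every $t\in[0,T]$.

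**(C)** If $\mu\ge0$ and $D^\top\mu=0$, then $(CA^kB)^\top\mu=0$ for all integers $k\ge0$.

We keep the plan of [8]: use (C) to bound the discrete multipliers, then apply compactness. Three things make it short.

(a) One lemma on sign patterns gives both the sensitivity of the control and the right choice of multipliers.

(b) The multipliers grow at most like the square root of the optimal cost, while the cost grows at most linearly in the multipliers. Hence both are bounded, and no bounded family of discrete feasible points has to be constructed.

(c) The discrete control is a fixed Lipschitz function of quantities that converge uniformly. Hence no estimate of control increments is needed, and one passage to the limit serves both convergence theorems.

## III. OPTIMALITY CONDITIONS

### A. Two facts from mathematical programming

The first lemma is a Hoffman-type bound [10], familiar from the theory of conformal decompositions [13]. See [2] and [5, Section 6] for the use of such decompositions in sensitivity analysis.

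*Lemma 3.1:* There is a constant $\kappa$, depending only on $D$, such that every $y\in\mathbb R^\ell$ admits a vector $\tilde y$ with

$$\tilde y_j\text{ between }0\text{ and }y_j\text{ for all }j,\qquad D^\top\tilde y=D^\top y,\qquad\|\tilde y\|\le\kappa\|D^\top y\|.$$

**Proof.** The vectors with the first two properties form a compact set containing $y$. Let $\tilde y$ be one of least norm. The closed cone $Z=\{(c_j\tilde y_j)_j\mid c\ge0\}$ contains $\tilde y$ and depends only on its sign pattern. No nonzero $z\in Z$ has $D^\top z=0$, since otherwise $\tilde y-\varepsilon z$ would be a shorter member of the set for small $\varepsilon>0$. By compactness of the unit sphere, $\|z\|\le\kappa_Z\|D^\top z\|$ on $Z$ for some $\kappa_Z$. Only finitely many cones occur, and we take the largest $\kappa_Z$. ∎

Let $\Omega\triangleq\operatorname{range}D+\mathbb R^\ell_+$. This cone is finitely generated and therefore closed. For $e\in\mathbb R^m$ and $b\in\Omega$, let $\Phi(e,b)$ be the unique minimizer of $e^\top u+\frac12u^\top Ru$ subject to $Du+b\ge0$. Clearly $\Phi(0,0)=0$. By the Karush-Kuhn-Tucker (KKT) theorem, $u=\Phi(e,b)$ if and only if some $\mu$ satisfies

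$$Ru+e=D^\top\mu,\qquad0\le\mu\perp Du+b\ge0.\tag{2}$$

The next result is known [14]. Lemma 3.1 gives it in a few lines.

*Lemma 3.2:* There is a constant $L$ such that, on $\mathbb R^m\times\Omega$,

$$\|\Phi(e,b)-\Phi(e',b')\|\le L\,(\|e-e'\|+\|b-b'\|).$$

**Proof.** Take two solutions of (2), write $s=Du+b$, and denote differences by $\Delta$. Complementarity gives $\Delta\mu_j\,\Delta s_j=-\mu_js_j'-\mu_j's_j\le0$ for each $j$. These inequalities persist when $y=\Delta\mu$ is replaced by the vector $\tilde y$ of Lemma 3.1. Since $D^\top\tilde y=R\Delta u+\Delta e$,

$$0\ge\tilde y^\top\Delta s=(R\Delta u+\Delta e)^\top\Delta u+\tilde y^\top\Delta b.$$

Let $d=\|\Delta e\|+\|\Delta b\|$, and let $\alpha>0$ be the least eigenvalue of $R$. Then

$$\alpha\|\Delta u\|^2\le d\,\|\Delta u\|+\kappa\,(\|R\|\,\|\Delta u\|+d)\,d.$$

So either $\|\Delta u\|\le d$ or $\alpha\|\Delta u\|\le(1+\kappa\|R\|+\kappa)d$. ∎

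### B. The Pontryagin system

The Hamiltonian of (1) is

$$H(x,u,\lambda)\triangleq\tfrac12x^\top Px+x^\top Qu+\tfrac12u^\top Ru+\lambda^\top(Ax+Bu).$$

It leads to the differential affine variational inequality

$$\dot x=Ax+Bu,\qquad\dot\lambda=-A^\top\lambda-Px-Qu+C^\top\mu,\tag{3a}$$

$$Ru+Q^\top x+B^\top\lambda=D^\top\mu,\qquad0\le\mu\perp Cx+Du+f\ge0,\tag{3b}$$

$$x(0)=\xi,\qquad\lambda(T)=Sx(T).\tag{3c}$$

*Definition 3.1:* A *weak solution* of (3) is a tuple $(x,u,\lambda,\mu)$, with $x,\lambda$ absolutely continuous and $u,\mu$ integrable, for which (3c) holds and (3a), (3b) hold almost everywhere.

*Theorem 3.1:* Assume (A)–(C).

(I) System (3) has a weak solution $(x^*,u^*,\lambda^*,\mu^*)$ with $x^*$ and $\lambda^*$ Lipschitz.

(II) For every weak solution, the pair $(x,u)$ is optimal for (1).

(III) A feasible pair $(x,u)$ is optimal if and only if $(x,u,\lambda^*,\mu^*)$ is a weak solution.

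(IV) The optimal pair is unique up to changes of the control on a null set. The state $x^*$ is continuously differentiable, and $u^*$ can be taken Lipschitz. For the costate $\lambda$ of any weak solution, $u^*(t)$ then minimizes $H(x^*(t),\cdot,\lambda(t))$ over $U(x^*(t))$ at every $t\in[0,T]$.

**Proof.** Part (I) will follow from Theorem 6.1, whose proof uses no part of the present theorem except (II). For the rest we use the classical convexity argument [11].

Let $(x,u,\lambda,\mu)$ be a weak solution. By (3b),

$$u=\Phi(Q^\top x+B^\top\lambda,\;Cx+f)\quad\text{a.e.}\tag{4}$$

As $\Omega$ is closed, the right side is defined on all of $[0,T]$, and it is continuous by Lemma 3.2. In particular $u$ and $D^\top\mu$ are essentially bounded.

Let $(x',u')$ be feasible, and put $y=x'-x$, $w=u'-u$ and $s'=Cx'+Du'+f$. By (3a) and (3b),

$$\tfrac{d}{dt}(\lambda^\top y)+(Px+Qu)^\top y+(Q^\top x+Ru)^\top w=\mu^\top(Cy+Dw)=\mu^\top s',$$

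and every term is integrable. Integrating and using (3c) gives

$$V(x',u')=V(x,u)+V(y,w)+\int_0^T\mu^\top s'\,dt,\tag{5}$$

where both sides may be $+\infty$. The last two terms are nonnegative, which proves (II).

If $(x',u')$ is also optimal, then $V(y,w)=0$. Hence $\Xi\binom yw=0$ a.e., so $w=-R^{-1}Q^\top y$. Then $\dot y=(A-BR^{-1}Q^\top)y$ with $y(0)=0$, so $y=0$ and $w=0$ a.e. Applied to the solution in (I), this proves uniqueness and, together with (II), part (III).

Finally, define $u^*$ everywhere by (4). It is Lipschitz by Lemma 3.2, so $x^*$ is continuously differentiable. For any other weak solution, $u^*$ and the right side of (4) are continuous and agree a.e., hence everywhere. This is the stated minimum property. ∎

## IV. THE DISCRETE-TIME SCHEME

Let $h=T/N$ for an integer $N\ge2$, let $t_i=ih$, and put

$$A_h\triangleq e^{Ah}=I+hA+O(h^2),\qquad B_h\triangleq\frac1h\int_0^he^{A\tau}B\,d\tau=B+O(h).$$

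A control equal to $u_i$ on $(t_{i-1},t_i]$ produces the grid states

$$x_0=\xi,\qquad x_i=A_hx_{i-1}+hB_hu_i\quad(1\le i\le N).\tag{6}$$

The discrete cost is

$$V_h\triangleq\tfrac12x_N^\top Sx_N+\frac h2\sum_{i=1}^N\begin{pmatrix}x_{i-1}\\u_i\end{pmatrix}^{\!\top}\Xi\begin{pmatrix}x_{i-1}\\u_i\end{pmatrix}.$$

This is the scheme of [8], where $N$ is written $N_h+1$ and $hB_h$ is written $B(h)$. The symbols $c$ and $q$ in some formulas of [8] correspond to linear cost terms, which are zero in (1).

## V. THE RELAXED PROGRAM

Let $\rho_h$ be the least $\rho\ge0$ for which some solution of (6) satisfies

$$Cx_i+Du_i+f+\rho\mathbf 1\ge0\quad(1\le i\le N).\tag{7}$$

*Problem 5.1* $(\widehat{\mathrm{QP}}{}^h)$: Minimize $V_h$ subject to (6) and (7) with $\rho=\rho_h$.

Both minima exist, because a linear or quadratic function that is bounded below on a nonempty polyhedron attains its infimum there [6].

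*Proposition 5.1:* Under (B), $\rho_h\to0$ as $h\downarrow0$.

**Proof.** Take $u_i=\bar u(t_i)$ in (6). These step controls converge uniformly to $\bar u$. By variation of constants, $\varepsilon_h\triangleq\max_i\|x_i-\bar x(t_i)\|\to0$. Moreover (7) holds with $\rho=\|C\|\varepsilon_h$. ∎

For each $h$, fix any optimal solution $(x_i,u_i)$ of $(\widehat{\mathrm{QP}}{}^h)$, with value $V_h^*$, and put

$$e_i\triangleq Q^\top x_{i-1}+B_h^\top\lambda_{i-1},\qquad b_i\triangleq Cx_i+f+\rho_h\mathbf 1.\tag{8}$$

Here $\lambda_{i-1}$ and $\mu_i$, $1\le i\le N$, denote KKT multipliers for the Lagrangian

$$\mathcal L\triangleq V_h+\sum_{i=1}^N\lambda_{i-1}^\top(A_hx_{i-1}+hB_hu_i-x_i)-h\sum_{i=1}^N\mu_i^\top(Cx_i+Du_i+f+\rho_h\mathbf 1).$$

They exist because the constraints are affine. (Our $\mu_i$ is the $h^{-1}\mu^{h,i}$ of [8].) With $\lambda_N\triangleq Sx_N$, the KKT conditions read

$$Ru_i+e_i=D^\top\mu_i,\qquad0\le\mu_i\perp Du_i+b_i\ge0\qquad(1\le i\le N),\tag{9a}$$

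$$\lambda_{i-1}=A_h^\top\lambda_i+h(Px_i+Qu_{i+1}-C^\top\mu_i)\qquad(1\le i<N),\tag{9b}$$

$$\lambda_{N-1}=\lambda_N-hC^\top\mu_N.\tag{9c}$$

In particular, $u_i=\Phi(e_i,b_i)$.

## VI. CONVERGENCE ANALYSIS

### A. Uniform bounds

As in [8, Proposition 6.1], the multipliers must be selected. For example, if $C=0$, $f=0$ and $D=(1,-1)^\top$, then any positive multiple of $(1,1)^\top$ can be added to $\mu_i$. The selection is the only step that uses (C).

*Lemma 6.1:* The multipliers in (9) can be chosen so that $\|\mu_i\|\le\kappa\|D^\top\mu_i\|$ for all $i$.

**Proof.** Let $W=\{w\mid(A^kB)^\top w=0\text{ for all }k\ge0\}$. The power series of the exponential shows that $A_h^\top W\subseteq W$ and $B_h^\top W=\{0\}$.

Start from any multipliers. Replace each $\mu_i$ by the vector $\tilde\mu_i$ of Lemma 3.1, and compute $\tilde\lambda_i$ from (9b), (9c) with $\tilde\lambda_N=\lambda_N$. The vector $\mu_i-\tilde\mu_i$ is nonnegative and lies in $\ker D^\top$, so $C^\top(\mu_i-\tilde\mu_i)\in W$ by (C). Backward induction gives $\tilde\lambda_i-\lambda_i\in W$ for all $i$. Hence the vectors $e_i$ do not change. Since $D^\top\tilde\mu_i=D^\top\mu_i$ and $0\le\tilde\mu_i\le\mu_i$, condition (9a) still holds. ∎

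From now on the multipliers are chosen in this way. The letter $K$ denotes constants that are independent of $h$ and $i$ and may change from line to line. We use the discrete Gronwall inequality: if nonnegative numbers satisfy $a_i\le(1+Kh)a_{i-1}+c_i$ for $1\le i\le N$, then $\max_ia_i\le e^{KT}(a_0+\sum_ic_i)$.

*Proposition 6.1:* Under (A)–(C), the vectors $x_i,u_i,\lambda_i,\mu_i$ are bounded uniformly in $i$ and in all sufficiently small $h$.

**Proof.** Put $r=(1+V_h^*)^{1/2}$. We bound all four vectors by $Kr$, and then bound $r$.

*States.* Let $v_i=Q^\top x_{i-1}+Ru_i$, the lower block of $\Xi\binom{x_{i-1}}{u_i}$. Since $\|\Xi z\|^2\le\|\Xi\|\,z^\top\Xi z$ for all $z$, we have $h\sum_i\|v_i\|^2\le Kr^2$. By Cauchy-Schwarz, $h\sum_i\|v_i\|\le Kr$. Substituting $u_i=R^{-1}(v_i-Q^\top x_{i-1})$ in (6) gives

$$\|x_i\|\le(1+Kh)\|x_{i-1}\|+Kh\|v_i\|.$$

By Gronwall's inequality, $\|x_i\|\le Kr$.

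*Controls and multipliers.* Lemma 3.2 and $\Phi(0,0)=0$ give $\|u_i\|\le L(\|e_i\|+\|b_i\|)$. Lemma 6.1 gives $\|\mu_i\|\le\kappa\|Ru_i+e_i\|$. As $\rho_h$ is bounded, it follows that

$$\|u_i\|+\|\mu_i\|\le K(r+\|\lambda_{i-1}\|).\tag{10}$$

Inserting this in (9b) and (9c), we obtain

$$(1-Kh)\|\lambda_{i-1}\|\le(1+Kh)\|\lambda_i\|+Khr\qquad(1\le i\le N).$$

Let $h$ be so small that $Kh\le\frac12$ here. Divide by $1-Kh$ and apply Gronwall's inequality backward from $\|\lambda_N\|\le Kr$. This gives $\|\lambda_i\|\le Kr$, and then (10) gives $\|u_i\|+\|\mu_i\|\le Kr$.

*Cost.* With the multipliers and $x_0=\xi$ fixed, $\mathcal L$ is convex in the remaining variables. It is stationary at the optimal solution, where its value is $V_h^*$. Thus $V_h^*$ is its unconstrained minimum. Evaluate $\mathcal L$ at the zero control and the states $e^{At_i}\xi$. These states are bounded and satisfy (6), although they need not satisfy (7). Therefore

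$$r^2=1+V_h^*\le K+Kh\sum_{i=1}^N\|\mu_i\|\le Kr.$$

Hence $r\le K$. ∎

### B. The convergence theorems

*1) Piecewise constant controls:* Let $x^h,\lambda^h$ be the piecewise linear functions with values $x_i,\lambda_i$ at $t_i$. Let $u^h,\mu^h,e^h,b^h$ be the step functions with values $u_i,\mu_i,e_i,b_i$ on $(t_{i-1},t_i]$, extended to $t=0$ by continuity.

*Theorem 6.1:* Assume (A)–(C), and choose the multipliers as in Lemma 6.1.

(a) Every sequence of step sizes tending to zero has a subsequence along which $(x^h,\lambda^h)\to(x,\lambda)$ uniformly on $[0,T]$ and $(u^h,\mu^h)\to(u,\mu)$ weakly in $L^2(0,T)$. The limits $x$ and $\lambda$ are Lipschitz.

(b) Every such limit is a weak solution of (3), so $(x,u)$ is optimal for (1). Moreover, $u$ has a continuous representative, and $u^h$ converges to it uniformly along the subsequence.

**Proof.** By (6), (9b) and Proposition 6.1, on $(t_{i-1},t_i)$ we have

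$$
\begin{aligned}
\dot x^h&=Ax_{i-1}+Bu_i+O(h)&&(1\le i\le N),\\
\dot\lambda^h&=-A^\top\lambda_i-Px_i-Qu_{i+1}+C^\top\mu_i+O(h)&&(1\le i<N),
\end{aligned}\tag{11}
$$

uniformly in $i$. On the last interval, $\dot\lambda^h=C^\top\mu_N$. So $x^h,\lambda^h$ are uniformly bounded and uniformly Lipschitz, while $u^h,\mu^h$ are uniformly bounded. Part (a) follows from the Arzelà-Ascoli theorem and weak compactness in $L^2$.

For (b), we read off the convergence of the control from that of the state and costate, as is done in [1] for unconstrained problems. By (8) and Proposition 5.1,

$$e^h\to e\triangleq Q^\top x+B^\top\lambda,\qquad b^h\to b\triangleq Cx+f$$

uniformly. Since $\Omega$ is closed, $b$ takes values in $\Omega$. By Lemma 3.2, $u^h=\Phi(e^h,b^h)$ converges uniformly to the continuous function $\Phi(e,b)$, which therefore represents $u$.

The linear relations $Ru^h+e^h=D^\top\mu^h$, $\mu^h\ge0$ and $Du^h+b^h\ge0$ are preserved under weak limits. Pairing a weakly convergent factor with a uniformly convergent one, we also get

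$$\int_0^T\mu^\top(Du+b)\,dt=\lim\int_0^T(\mu^h)^\top(Du^h+b^h)\,dt=0.$$

The integrand on the left is nonnegative, so it vanishes a.e. This proves (3b).

Now fix $t<T$. For small $h$, the interval $[0,t]$ misses the last grid interval. Integrate (11) over $[0,t]$ and pass to the limit. The term in $\mu^h$ converges by weak convergence. The other terms converge uniformly, the index shifts being harmless because $x,\lambda,u$ are uniformly continuous. This gives (3a) in integral form.

Finally, (3c) is inherited from $x_0=\xi$ and $\lambda_N=Sx_N$. Optimality follows from Theorem 3.1(II). ∎

This also proves Theorem 3.1(I), so all of Theorem 3.1 is now available.

*2) Piecewise linear controls:* By (B), $U(\xi)$ is nonempty. Following [8], put $u_0\triangleq\Phi(e_1,C\xi+f)$. Let $u^h_{\rm lin}$ be the piecewise linear function with value $u_i$ at $t_i$ for $0\le i\le N$.

*Theorem 6.2:* Assume (A)–(C). As $h\downarrow0$, the whole families $(x^h,u^h)$ and $(x^h,u^h_{\rm lin})$ converge uniformly on $[0,T]$ to the unique optimal pair $(x^*,u^*)$ of (1). The state $x^*$ is continuously differentiable and the control $u^*$ is Lipschitz.

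**Proof.** Uniqueness and regularity are given by Theorem 3.1(IV). By Theorem 6.1, every sequence of step sizes tending to zero has a subsequence along which $(x^h,u^h)$ converges uniformly to an optimal pair with continuous control. That pair must be $(x^*,u^*)$, so the whole family converges.

In particular, $\max_{1\le i\le N}\|u_i-u^*(t_i)\|\to0$. The index $i=0$ can be included, because Lemma 3.2 gives

$$\|u_1-u_0\|\le L\,\|C(x_1-\xi)+\rho_h\mathbf 1\|\to0.$$

Since $u^*$ is uniformly continuous, $u^h_{\rm lin}\to u^*$ uniformly. ∎

## VII. CONCLUDING REMARKS

We have proved Theorems 3.1, 6.1 and 6.2 of [8] under their original assumptions (A)–(C). The increment estimate in [8, Proposition 6.1] was not needed, but it follows at once by applying Lemma 3.2 to (9a) at two consecutive indices.

The minimality of $\rho_h$ served only to show that $\rho_h\to0$. The same proof therefore covers any relaxation parameters that tend to zero and keep the discrete programs feasible. Condition (C) served only to show that shortening the multipliers leaves $B_h^\top\lambda_i$ unchanged. Pure state constraints that violate (C), and singular control weights $R$, lie outside the argument.

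## REFERENCES

[1] L. BOURDIN AND E. TRÉLAT. Linear-quadratic optimal sampled-data control problems: convergence result and Riccati theory. arXiv:1604.06350 (2016).

[2] W. COOK, A.M.H. GERARDS, A. SCHRIJVER, AND É. TARDOS. Sensitivity theorems in integer linear programming. *Mathematical Programming* 34 (1986) 251–264.

[3] A.L. DONTCHEV AND W.W. HAGER. A new approach to Lipschitz continuity in state constrained optimal control. *Systems & Control Letters* 35 (1998) 137–143.

[4] A.L. DONTCHEV AND W.W. HAGER. The Euler approximation in state constrained optimal control. *Mathematics of Computation* 70 (2001) 173–203.

[5] F. EKBATANI, B. NATURA, AND L.A. VÉGH. Circuit imbalance measures and linear programming. arXiv:2108.03616 (2021).

[6] M. FRANK AND P. WOLFE. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3 (1956) 95–110.

[7] W.W. HAGER. Lipschitz continuity for constrained processes. *SIAM Journal on Control and Optimization* 17 (1979) 321–338.

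[8] L. HAN, M.K. CAMLIBEL, J.-S. PANG, AND W.P.M.H. HEEMELS. Convergence of discrete-time approximations of constrained linear-quadratic optimal control problems. *Proceedings of the 49th IEEE Conference on Decision and Control* (2010).

[9] L. HAN, M.K. CAMLIBEL, J.-S. PANG, AND W.P.M.H. HEEMELS. A unified numerical scheme for linear-quadratic optimal control problems with joint control and state constraints. *Optimization Methods and Software* 27 (2012) 761–799.

[10] A.J. HOFFMAN. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[11] O.L. MANGASARIAN. Sufficient conditions for the optimal control of nonlinear systems. *SIAM Journal on Control* 4 (1966) 139–152.

[12] J.-S. PANG AND D.E. STEWART. Differential variational inequalities. *Mathematical Programming, Series A* 113 (2008) 345–424.

[13] R.T. ROCKAFELLAR. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, University of North Carolina Press (Chapel Hill 1969) 104–127.

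[14] N.D. YEN. Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. *Mathematics of Operations Research* 20 (1995) 695–708.
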